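# Temporal-Difference Predictions Are Exactly Bayesian and Cannot Be Uniformly Improved

Claude

*Autonomous unpublished manuscript*

**Keywords:** Prediction, temporal-difference learning, admissibility, conjugate priors, certainty equivalence

**Abstract.** When a training set is presented repeatedly, TD(0) converges to the predictions of the maximum-likelihood Markov model. This article asks whether another procedure could have a mean squared error that is never larger and sometimes smaller. For final outcomes and for discounted sums we prove that none can, for any number of states and any amount of data, with or without cycles. The proof rests on a family of conjugate priors under which TD(0), given some imagined transitions along with the real ones, computes the posterior mean exactly. We characterize these priors and derive from them error bars that do not depend on the number of states or the length of the sequences. We also find where the result ends. For undiscounted cumulative costs, TD(0) can be uniformly improved if and only if some cycle has nonzero cost.

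## 1. Introduction

This article is about how well one can predict from limited experience. Suppose we have the records of a hundred games and want to know, for each position in them, the chance that it leads to a win. Sutton (1988) showed that TD(0), trained on the records over and over, settles on the predictions that would be correct if the observed transition frequencies were the true probabilities. He called these predictions optimal, and he was careful about the word. Optimality in mean square would come from Bayes's rule, which needs a prior over Markov processes. Finding such priors hard to justify, he adopted maximum likelihood instead.

Maximum likelihood, however, promises nothing about squared error on finite data. The maximum-likelihood estimate of three or more normal means is beaten, whatever the means are, by shrinking it (James & Stein, 1961). That of the variance of a single coin can be uniformly improved once there are six tosses (Brown, Chow, & Fong, 1992). TD(0) estimates many quantities at once, and each is a nonlinear function of unknown probabilities, so both warnings apply. *Is there a procedure that is as accurate as TD(0) on every Markov process, and more accurate on some?* If there is none, TD(0) is said to be *admissible*.

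We show that TD(0) is admissible, because the two kinds of optimality that Sutton distinguished can be made to coincide. The usual Dirichlet priors do not achieve this when the process has cycles. They do achieve it after being multiplied by one determinant. To our knowledge, earlier optimality results for general cyclic processes hold only asymptotically or up to constant or logarithmic factors. The results here are exact at every sample size.

Throughout, states are distinguishable and each has its own prediction, as with Sutton's linearly independent observation vectors. We study the predictions reached after repeated presentations, also known as the certainty-equivalence or tabular LSTD predictions (Bradtke & Barto, 1996).

Section 2 sets up the problem and introduces the priors, and Section 3 gives two small examples. Section 4 proves admissibility, shows that the priors are unique, and bounds the posterior uncertainty. Section 5 treats cumulative costs, several discount rates, and actions. Section 6 discusses earlier work and the sources of our techniques.

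## 2. Maximum-likelihood and Bayesian approaches to prediction

### 2.1 Prediction problems

Let $N$ be a set of $k$ nonterminal states. A *transition* $e$ has an origin in $N$, a destination that is either a state in $N$ or termination, and a real cost $c_e$. Transitions with different costs count as different. A *problem* consists of a discount rate $\gamma\in[0,1]$ and a set $\mathcal E$ of permitted transitions. This set may contain every conceivable transition, or it may express known structure. Let $\mathcal E_i$ be the transitions with origin $i$. Writing $\mathbf 1_j$ for a unit vector, put $y_e=\gamma\mathbf 1_j$ if $e$ leads to $j\in N$, and $y_e=0$ if $e$ terminates.

A *process* $p$ puts a finitely supported probability distribution on each $\mathcal E_i$. Let $Q$ be the matrix whose $i$th row is $\sum_{e\in\mathcal E_i}p_ey_e^T$, and let $h_i=\sum_{e\in\mathcal E_i}p_ec_e$. We require $Q^m\to0$, which for $\gamma=1$ says that the process is absorbing, and we assume that the problem has at least one process. Define

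$$G(p)=(I-Q)^{-1},\qquad \Delta(p)=\det(I-Q),\qquad v(p)=G(p)\,h .$$

The components of $v(p)$ are the *ideal predictions*.

In an *outcome problem*, $\gamma=1$ and only terminating transitions have a cost, which is the outcome $z$. In a *cumulative problem*, $\gamma=1$ and any transition may have a cost. In a *discounted problem*, $\gamma<1$. A problem is *bounded* if, for every finite subset of $\mathcal E$, the vector $v(p)$ is bounded over the processes supported in that subset. All outcome problems and all discounted problems are bounded.

The TD error of a prediction vector $x$ on a transition $e\in\mathcal E_i$ is $\delta_e(x)=c_e+y_e^Tx-x_i$. Suppose finitely many transitions are presented, with weights $b_e\ge0$. Let $d_i=\sum_{e\in\mathcal E_i}b_e$ be positive, and suppose the normalized weights $\bar b_e=b_e/d_i$ form a process. Put $L_b=\operatorname{diag}(d_i)\,(I-Q(\bar b))$. Then

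$$\sum_{e\in\mathcal E_i}b_e\,\delta_e(x)=\big[L_b\,(v(\bar b)-x)\big]_i. \tag{1}$$

One presentation of TD(0) adds $\alpha$ times the left side to $x_i$. For small $\alpha$, the matrix $I-\alpha L_b$ is a slowed-down version of $Q(\bar b)$ and its powers vanish. Repeated presentations therefore converge to $v(\bar b)$.

### 2.2 Training sets and admissibility

We allow two ways of gathering a training set $S$.

- **(A)** For $\gamma=1$: $n$ independent complete sequences, with starting states drawn from a fixed distribution $\mu$.
- **(B)** For $\gamma<1$: at most $n$ transitions, with origins chosen by any fixed rule, possibly random, that uses only what has been seen so far. This covers a single trajectory, truncated sequences, and calls to a simulator.

Let $\eta_e$ be the number of times $e$ occurs in $S$. In both cases

$$\Pr\nolimits_p(S)=\kappa(S)\prod_e p_e^{\eta_e}, \tag{2}$$

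where $\kappa(S)$ does not depend on $p$. We call $S$ *possible* if $\kappa(S)>0$. In both cases we also have

$$\Delta(p)\,E_p\{\eta_e\}\le n\,p_e. \tag{3}$$

To see this, let $e\in\mathcal E_i$. The expectation is $np_e\sum_j\mu_jG_{ji}$ under (A) and at most $np_e$ under (B), so (3) follows from Theorem A.1 in the Appendix.

States with no observed transition need a convention. Fix one *default* transition in each $\mathcal E_i$, such that the defaults alone form a process. Let $b(S)$ be $\eta$ plus one count on the default of each state with no observed transition. Its normalization is a process, and the *TD(0) predictions* are

$$\hat v(S)=v\big(\overline{b(S)}\big).$$

Taking the default to be immediate termination, with cost equal to the initial prediction, gives the usual rule that such a state keeps its initial prediction. Under (A) the defaults have no effect at visited states.

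A *procedure* $f$ maps training sets to prediction vectors. Its *risk* is $R(p,f)=E_p\{\ell(S,f(S),p)\}$, where

$$\ell(S,x,p)=(x-v(p))^T\,W(S)\,(x-v(p))$$

and the matrices $W(S)$ are symmetric, positive semidefinite, and uniformly bounded. Suitable choices of $W$ give the squared error summed over all states, summed over the visited states, at a single state, or in the difference between two states. A procedure is *admissible* if no other has risk at most as large for every process and smaller for some.

### 2.3 The forest priors

Let $\mathcal E$ be finite, and give each transition a weight $a_e>0$. The customary prior, $\mathrm{Dir}_a$, gives the states independent Dirichlet distributions with these parameters. We use instead the *forest prior*

$$F_a(dp)\ \propto\ \Delta(p)\prod_e p_e^{a_e-1}\,dp, \tag{4}$$

where $dp$ is Lebesgue measure on the product of the probability simplices.

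The name comes from the matrix-tree theorem. For $\gamma=1$ it gives $\Delta(p)=\sum_T\prod_{e\in T}p_e$, where $T$ runs over the choices of one transition per state that contain no cycle. One can thus sample $F_a$ by drawing such a forest with probability proportional to $\prod_{e\in T}a_e$ (Wilson, 1996), adding 1 to the weights of its transitions, and drawing from the resulting Dirichlet distributions.

By (2), the posterior under $F_a$ is $F_b$ with $b=a+\eta$. To find its mean, note that by Cramer's rule $\Delta(p)v_i(p)$ is the determinant of $I-Q$ with column $i$ replaced by $h$. In this matrix, and in $I-Q$ itself, each row is an affine function of the probabilities at one state. Under $\mathrm{Dir}_b$ the rows are independent and $p$ has mean $\bar b$. Since a determinant is linear in each row,

$$E_{\mathrm{Dir}_b}\{\Delta\}=\Delta(\bar b),\qquad E_{\mathrm{Dir}_b}\{\Delta v_i\}=\Delta(\bar b)\,v_i(\bar b).$$

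The same reasoning applies to the cofactors $\Delta G_{ij}$. Dividing gives

$$E_{F_b}\{v\}=v(\bar b),\qquad E_{F_b}\{G\}=G(\bar b). \tag{5}$$

This establishes our first result.

**Theorem 1** *For any problem with finitely many transitions and any data with likelihood of the form (2), the posterior mean of the ideal predictions under $F_a$ is $v(\overline{a+\eta})$. That is, it is the limit of TD(0) under repeated presentations of the training set together with $a_e$ imagined copies of each transition $e$.*

Under these priors, Bayes's rule is itself a TD method. By (1), observing one more transition $e\in\mathcal E_i$ changes the posterior mean from $x$ to

$$x+\delta_e(x)\,L_{b+\mathbf 1_e}^{-1}\mathbf 1_i .$$

## 3. Examples

### 3.1 A random-walk example

Consider a bounded walk with two interior states. From state 1 it moves to state 2 with probability $q$, and otherwise ends with outcome 0. From state 2 it moves to state 1 with probability $r$, and otherwise ends with outcome 1. Then

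$$\Delta=1-qr,\qquad v_1=\frac{q(1-r)}{1-qr}.$$

Give all four transitions weight 1. TD(0) acts as though $q=r=\frac12$ and predicts $\frac13$. The Dirichlet distribution makes $q$ and $r$ independent and uniform, and expanding $1/(1-qr)$ shows that its prediction is

$$\sum_{m\ge0}\frac1{(m+1)(m+2)^2}=2-\frac{\pi^2}6\approx0.355 .$$

The two differ because a walk that returns to a state meets the same unknown probability again. The forest prior cancels the denominator that these returns produce. Its prediction is $\frac14\big/\frac34=\frac13$, in agreement with TD(0).

### 3.2 A game-playing example

The other members of the TD($\lambda$) family can be uniformly improved. Suppose two games are recorded. Each opens in position 1 or 2, passes through position 3, and ends in a win ($z=1$) or a loss ($z=0$). Consider the training set in which the game from position 1 is won and the game from position 2 is lost, and the training set with the results exchanged. By (2), these two sets are equally likely under every process.

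With repeated presentations, TD($\lambda$) predicts $(1+\lambda)/2$ for the opening that won and $(1-\lambda)/2$ for the one that lost. Replace these predictions by $\frac12$ on both training sets. Whatever the ideal predictions are, the total squared error averaged over the two sets falls by $\lambda^2/2$. Thus every $\lambda>0$, including the Widrow-Hoff case $\lambda=1$, is inadmissible on this problem. This is the Rao-Blackwell argument. It has no effect on TD(0), but that alone does not exclude improvements of other kinds.

## 4. Theory of TD(0) as a Bayesian method

### 4.1 Admissibility of TD(0)

Theorem 1 concerns TD(0) with imagined transitions. Ordinary TD(0) corresponds to $a=0$, for which (4) generally has infinite mass. We get around this by treating training sets in order of the transitions they contain, with a separate measure for each set of transitions.

**Theorem 2** *For any bounded problem, any training scheme (A) or (B), any $n$, and any weighting $W$, the TD(0) predictions are admissible. In fact, if a procedure $f$ satisfies $R(p,f)\le R(p,\hat v)$ for every process $p$, then $W(S)f(S)=W(S)\hat v(S)$ for every possible training set $S$.*

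PROOF: Call the support of $b(S)$ the *pattern* of $S$. Let $\mathcal D$ be the set of defaults. The *rank* of a pattern $\mathcal B$ is the pair $(|\mathcal B\setminus\mathcal D|,|\mathcal B|)$, ordered lexicographically. We use induction on rank. Fix a pattern $\mathcal B$, and assume the conclusion for all possible training sets of lower rank.

Let $\mathcal S$ be the possible training sets with pattern $\mathcal B$, and let $\mathcal P$ be the probability assignments with support exactly $\mathcal B$. Each of these is a process, because absorption depends only on the support.

First we show that a training set $S'$ with positive probability under some $p\in\mathcal P$ either belongs to $\mathcal S$ or has lower rank. Its observed transitions lie in $\mathcal B$, so its pattern $\mathcal B'$ satisfies $\mathcal B'\setminus\mathcal D\subseteq\mathcal B\setminus\mathcal D$. If this inclusion is strict, the rank is lower. If it is an equality, then each state with a non-default transition in $\mathcal B$ has an observed transition in $S'$, and so has no default added. At every other state both patterns contain just the default. Hence $\mathcal B'\subseteq\mathcal B$, which proves the claim.

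The risk of TD(0) is finite because the problem is bounded. By the induction hypothesis, training sets of lower rank contribute equally to the two risks. Subtracting their contribution leaves

$$\sum_{S\in\mathcal S}\Pr\nolimits_p(S)\,\ell(S,f(S),p)\ \le\ \sum_{S\in\mathcal S}\Pr\nolimits_p(S)\,\ell(S,\hat v(S),p),\qquad p\in\mathcal P. \tag{6}$$

We integrate (6) against the measure $\Pi(dp)=\Delta(p)\prod_{e\in\mathcal B}p_e^{-1}\,dp$ on $\mathcal P$.

Although $\Pi$ may have infinite mass, the integral of the right side is finite. If $e\in\mathcal B$ shares its origin with another member of $\mathcal B$, then $e$ is observed in every $S\in\mathcal S$, and (3) gives $\Delta(p)\Pr_p(\mathcal S)\le np_e$. For any other $e\in\mathcal B$ we have $p_e=1$, and the same inequality holds because $\Delta\le1$. Therefore

$$\Delta(p)\Pr\nolimits_p(\mathcal S)\ \le\ n\min_{e\in\mathcal B}p_e\ \le\ n\prod_{e\in\mathcal B}p_e^{1/|\mathcal B|}.$$

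It follows that $\int\Pr_p(\mathcal S)\,\Pi(dp)$ is bounded by a convergent Dirichlet integral. The losses on the right of (6) are uniformly bounded, because $\hat v(S)$ and $v(p)$ are both ideal predictions of processes in $\mathcal P$.

Now fix $S\in\mathcal S$. Any default added to $S$ has $p_e=1$ throughout $\mathcal P$. Thus (2) gives

$$\Pr\nolimits_p(S)\,\Pi(dp)=m(S)\,F_{b(S)}(dp),\qquad 0<m(S)<\infty,$$

where the forest prior is taken on the transitions $\mathcal B$. By (5), the mean of $v$ under $F_{b(S)}$ is $\hat v(S)$. Writing $g(S)=f(S)-\hat v(S)$, we obtain

$$\int\ell(S,f(S),p)\,dF_{b(S)}=\int\ell(S,\hat v(S),p)\,dF_{b(S)}+g(S)^TW(S)g(S).$$

All terms are nonnegative, so sums and integrals may be exchanged. Integrating (6) and cancelling its finite right side yields

$$\sum_{S\in\mathcal S}m(S)\,g(S)^TW(S)g(S)\le0 .$$

Hence $W(S)g(S)=0$ for all $S\in\mathcal S$, completing the induction. ∎

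The competitor was only required to match TD(0) on finitely supported distributions. The theorem therefore also holds when outcome distributions are arbitrary, as they are in Sutton's formulation.

Nor does the theorem depend on admitting zero probabilities. If $\mathcal E$ is finite, the risk of TD(0) is continuous in $p$ by Scheffé's lemma, and that of $f$ is lower semicontinuous by Fatou's lemma. An inequality that holds whenever all $p_e>0$ thus extends to every process.

Admissibility does not say that TD(0) is best on each process. It says that a procedure which gains on one process must lose on another. Knowledge of a different kind can still help. If outcomes are known to be normal with known variance, three states that terminate at once put us in the setting of James and Stein.

### 4.2 Uniqueness of the forest priors

The determinant in (4) might appear to be one convenient choice among many. In fact it is forced.

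**Theorem 3** *Let $\mathcal E$ be finite, let $a>0$, and let $H$ be a probability distribution on the processes with all $p_e>0$. Suppose that, for every vector $\eta$ of nonnegative integer counts and every reassignment of costs to the transitions, the mean of $v$ under the posterior proportional to $\prod_ep_e^{\eta_e}H(dp)$ exists and equals $v(\overline{a+\eta})$. Then $H=F_a$.*

PROOF: Fix $\eta$ and a state $i$, and put $b=a+\eta$. For $e\in\mathcal E_i$, let $r_e$ be the posterior mean of $p_e$. Every process satisfies $\sum_{e\in\mathcal E_i}p_e\delta_e(v(p))=0$. Weighting the posterior by $p_e$ is the same as observing $e$ once more, so taking expectations gives

$$\sum_{e\in\mathcal E_i}r_e\,\delta_e\big(v(\overline{b+\mathbf 1_e})\big)=0 .$$

Choose costs that vanish outside $\mathcal E_i$ and satisfy $\sum_{e\in\mathcal E_i}b_ec_e=0$. By (1) with $x=0$, we have $v(\overline{b+\mathbf 1_e})=c_eL_{b+\mathbf 1_e}^{-1}\mathbf 1_i$. Since $L_b=L_{b+\mathbf 1_e}-\mathbf 1_i(\mathbf 1_i-y_e)^T$, the formula for the determinant of a rank-one change gives

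$$\delta_e\big(v(\overline{b+\mathbf 1_e})\big)=c_e\Big(1-(\mathbf 1_i-y_e)^TL_{b+\mathbf 1_e}^{-1}\mathbf 1_i\Big)=c_e\,\frac{\det L_b}{\det L_{b+\mathbf 1_e}} .$$

Thus the vector with components $r_e/\det L_{b+\mathbf 1_e}$ is orthogonal to every vector that is orthogonal to $(b_e)_{e\in\mathcal E_i}$. It follows that $r_e$ is proportional to $b_e\det L_{b+\mathbf 1_e}$. The $r_e$ sum to one, so this determines them.

Each $r_e$ is the ratio of the moments of $H$ with exponents $\eta+\mathbf 1_e$ and $\eta$. By induction, the hypothesis determines every moment of $H$. The prior $F_a$ satisfies the same hypothesis by Theorem 1, and a distribution on a bounded set is determined by its moments. ∎

### 4.3 The uncertainty of the predictions

We next ask how far the ideal predictions are likely to lie from the posterior mean. Let

$$\sigma_u^2(p)=\sum_{e\in\mathcal E_u}p_e\,\delta_e(v(p))^2$$

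be the variance of the ideal TD error at state $u$. In this subsection, write $\hat v=v(\bar b)$ and $\hat G=G(\bar b)$, and define the *effective sample size* of state $i$ as

$$\nu_i=\min_{u:\ \hat G_{iu}>0}\ d_u/\hat G_{iu}.$$

**Theorem 4** *For any bounded problem with finitely many transitions and any $b>0$, the covariance of the ideal predictions under $F_b$ is*

$$\operatorname{Cov}(v_i,v_j)=\sum_u\frac{\hat G_{iu}}{d_u}\,E\{G_{ju}\,\sigma_u^2\}. \tag{7}$$

*In particular, if $\sigma_u^2\le\bar\sigma_u^2$ for all processes, then $\operatorname{Var}(v_i)\le\sum_u\hat G_{iu}^2\bar\sigma_u^2/d_u$. For an outcome problem with outcomes in $[0,1]$,*

$$\operatorname{Var}(v_i)\le\frac{\hat v_i(1-\hat v_i)}{\nu_i+1},\qquad \Pr\big(|v_i-\hat v_i|\ge\epsilon\big)\le2\exp(-2\nu_i\epsilon^2). \tag{8}$$

PROOF: Fix a state $u$ and condition on the probabilities at all other states. Solving the equations $v_j=h_j+[Qv]_j$ for $j\ne u$ gives $v=\xi+\beta v_u$, where the vectors $\xi$ and $\beta$ do not depend on the probabilities at $u$. Column $u$ of $G$ solves the same equations with $h=0$, so $G_{ju}=\beta_jG_{uu}$.

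For $e\in\mathcal E_u$, put $A_e=c_e+y_e^T\xi$ and $B_e=1-y_e^T\beta$, and let $\bar A$ and $\bar B$ be their averages under $p$. Then

$$\delta_e(v)=A_e-B_ev_u,\qquad v_u=\bar A/\bar B,\qquad G_{uu}=1/\bar B .$$

The cofactor $\Delta G_{uu}$ does not involve state $u$. Hence the conditional density of the probabilities at $u$ is proportional to $\bar B$ times a Dirichlet density.

Let $\psi$ be continuously differentiable. Apply Theorem A.2 with $\phi(t)=\psi(\xi_j+\beta_jt)$, and then average over the other states:

$$-E\Big\{\psi(v_j)\sum_{e\in\mathcal E_u}b_e\delta_e(v)\Big\}=E\{\psi'(v_j)\,G_{ju}\,\sigma_u^2\}.$$

Both sides are integrable, since $v$ is bounded and $G$ has a finite mean by (5). By (1), the left side equals $E\{\psi(v_j)[L_b(v-\hat v)]_u\}$. Multiplying by $[L_b^{-1}]_{iu}=\hat G_{iu}/d_u$ and summing over $u$ gives

$$E\{(v_i-\hat v_i)\,\psi(v_j)\}=\sum_u\frac{\hat G_{iu}}{d_u}\,E\{\psi'(v_j)\,G_{ju}\,\sigma_u^2\}. \tag{9}$$

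Taking $\psi(t)=t$ proves (7). The bound after (7) follows because $E\{G\}=\hat G$.

In an outcome problem, the ideal TD errors along a sequence starting at $i$ are martingale differences whose sum is $z-v_i$. For outcomes in $[0,1]$, therefore,

$$\sum_uG_{iu}\sigma_u^2=\operatorname{Var}_p(z\mid i)\le v_i(1-v_i).$$

For nondecreasing $\psi$, equation (9) now gives

$$E\{(v_i-\hat v_i)\psi(v_i)\}\le\frac1{\nu_i}E\{v_i(1-v_i)\psi'(v_i)\}.$$

With $\psi(t)=t$ this reads $\nu_i\operatorname{Var}(v_i)\le\hat v_i(1-\hat v_i)-\operatorname{Var}(v_i)$, which is the first part of (8).

For the second part, let $M(\tau)=E\{\exp(\pm\tau(v_i-\hat v_i))\}$ for $\tau\ge0$, and take $\psi(t)=\pm\exp(\pm\tau(t-\hat v_i))$. Then $M'(\tau)\le\tau M(\tau)/(4\nu_i)$, so $M(\tau)\le\exp(\tau^2/(8\nu_i))$. Markov's inequality with $\tau=4\nu_i\epsilon$ completes the proof. ∎

The bounds (8) are those one would have after $\nu_i$ tosses of a single coin. In the example of Section 3.1, $\nu_1=3/2$ and the variance bound is $4/45\approx0.089$. The exact variance is $(2\pi^2-19)/9\approx0.082$.

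The effective sample size has a simple meaning when $b$ counts the transitions of complete sequences. If $s_j$ of them start at $j$, then $d^T=s^T\hat G$ (Sutton, 1988, proof of Theorem 3). Counting only the visits to $u$ from the first visit to $i$ onward shows that $\hat G_{ju}\ge\hat G_{ji}\hat G_{iu}/\hat G_{ii}$. Hence $d_u\ge d_i\hat G_{iu}/\hat G_{ii}$, and so $\nu_i=d_i/\hat G_{ii}$. This is the number of sequences that the fitted model expects to pass through $i$.

## 5. Generalizations and their limits

### 5.1 Cumulative costs

Sutton's convergence and maximum-likelihood theorems extend to cumulative problems, such as predicting how many steps a random walk has left. So does our Theorem 1. Admissibility extends only when the problem remains bounded.

**Theorem 5** *Consider a cumulative problem with finitely many transitions, in which every state can be reached from a possible starting state. Let the training set consist of $n\ge1$ complete sequences, and let the loss be the squared error summed over all states or over the visited states. Then TD(0) is admissible if and only if every cycle of permitted transitions has total cost zero.*

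PROOF: Let $c^*=\max_e|c_e|$. Erasing the cycles from a sequence leaves a path of at most $k$ of its transitions, from the same start to termination. If all cycles cost zero, erasure preserves the total cost. Then $|v_i|\le kc^*$, and Theorem 2 applies.

Suppose instead that some cycle has nonzero cost. Put $K=nk$ and $C=2Kc^*$. Let $Y$ be the total cost in the training set, let $Z$ be the point of $[-C,C]$ nearest to $Y$, and let $U=Y-Z$. Let $s_i$ be the number of sequences starting at $i$. We show that TD(0) is improved by

$$f(S)=\hat v(S)-\epsilon\,U\,\frac{s}{s^Ts},\qquad \epsilon=\frac1{325K^2}.$$

The risk of TD(0) is finite. Indeed, $\det L_{b(S)}$ is a positive integer, so $\Delta(\overline{b(S)})\ge1/\prod_id_i$. Theorem A.1 then gives $|\hat v_j|\le kc^*\prod_id_i$, and the lengths of the sequences have all moments.

Fix a process, condition on the starting states, and let $\theta=s^Tv=E\{Y\}$. By (1), the TD errors of $\hat v$ sum to zero over the training set. They also telescope along each sequence, which shows that $s^T\hat v=Y$. The loss of $f$ minus that of $\hat v$ is therefore

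$$\frac{\epsilon^2U^2-2\epsilon\,U(Y-\theta)}{s^Ts}. \tag{10}$$

Next we show that $Y$ must be variable whenever its mean is large. The ideal TD errors are martingale differences with sum $Y-\theta$, so $\operatorname{Var}(Y)=E\{\sum_e\eta_e\delta_e(v)^2\}$. Erase the cycles from all $n$ sequences. At most $K$ transitions remain, and their ideal TD errors sum to their total cost minus $\theta$. By the Cauchy-Schwarz inequality,

$$|\theta|\le Kc^*+\Big(K\sum_e\eta_e\delta_e(v)^2\Big)^{1/2}.$$

This holds for every training set, so $\max(|\theta|-C/2,\,0)^2\le K\operatorname{Var}(Y)$.

Theorem A.3 now gives $E\{U(Y-\theta)\}\ge\epsilon E\{U^2\}$. Hence the conditional mean of (10) is at most $-\epsilon^2E\{U^2\}/s^Ts$, and $f$ is never worse than TD(0). If all $p_e>0$, then with positive probability the costly cycle is traversed often enough to make $|Y|>C$. On such processes $f$ is strictly better. ∎

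This construction settles admissibility, but the gain it guarantees is small. We have not determined the largest uniform gain.

### 5.2 Several discount rates

Theorem 2 shows that no uniform gain is available from combining the predictions of different states. The reason is that one prior serves all states at once. That prior depends on $\gamma$, however, and combining different discount rates can give a uniform gain.

Consider a single state that returns to itself at cost 1 with probability $p$, and otherwise terminates at cost 0. Its ideal prediction is $p/(1-\gamma p)$.

**Theorem 6** *In this problem, suppose $n\ge3$ independent transitions are observed, and let $\gamma_1\ne\gamma_2$ lie in $[0,1)$. The TD(0) prediction for each discount rate is admissible, but the pair is inadmissible for the sum of the two squared errors.*

PROOF: The first claim is Theorem 2. For the second, let $\hat p$ be the observed frequency of returns. The error of TD(0) at rate $\gamma_j$ is

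$$\frac{\hat p-p}{(1-\gamma_j\hat p)(1-\gamma_jp)}.$$

Define polynomials $q_1(p)$ and $q_2(p)$ of degree at most two by

$$q_1+q_2=\tfrac1{12}+\tfrac p2-p^2,\qquad \gamma_2q_1+\gamma_1q_2=\tfrac12-p .$$

Both integrate to zero over $[0,1]$, and $(1-\gamma_2p)q_1+(1-\gamma_1p)q_2=\frac1{12}$.

The binomial probabilities span the polynomials of degree at most $n$. Hence there are functions $g_j$ with $E\{g_j(\hat p)\}=\int_0^pq_j$ for all $p$. They satisfy $g_j(0)=g_j(1)=0$, and differentiating gives $E\{g_j(\hat p)(\hat p-p)\}=p(1-p)q_j(p)/n$.

Subtract $\epsilon(1-\gamma_j\hat p)g_j(\hat p)$ from the $j$th prediction. The total risk changes by

$$-\frac{\epsilon\,p(1-p)}{6n(1-\gamma_1p)(1-\gamma_2p)}+\epsilon^2\sum_jE\{(1-\gamma_j\hat p)^2g_j(\hat p)^2\}.$$

The last sum is at most a constant times $p(1-p)$, because $g_j$ vanishes at 0 and 1. For small $\epsilon>0$, the change is therefore negative for all $0<p<1$ and zero at the endpoints. ∎

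### 5.3 Predictions for actions

For $\gamma<1$, the proofs of Theorems 1–3 and of (7) use nothing about $y_e$ except that it is nonnegative with sum at most $\gamma$. They therefore cover the evaluation of a known policy in a finite decision process. Take $N$ to be the state-action pairs, and let a transition record the cost and the next state. Let $y_e$ be $\gamma$ times the policy's action probabilities at that next state. Scheme (B) allows the data to come from any other policy, including one that adapts as it goes. Thus the certainty-equivalence estimate of a policy's action values is admissible off-policy as well.

## 6. Related research

### 6.1 Optimality of the maximum-likelihood predictions

Singh and Sutton (1996) identified a case in which these predictions equal Monte Carlo averages, and the identity $s^T\hat v=Y$ of Section 5.1 is of that kind. Grünewälder and Obermayer (2011) proved that the predictions are the best unbiased ones for acyclic processes, and for undiscounted processes that meet a full-information condition. They also showed by examples that neither the maximum-likelihood estimate nor the best unbiased estimate is superior in general.

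Cheikhi and Russo (2023) quantified the asymptotic advantage of TD over Monte Carlo estimation. Pananjady and Wainwright (2021) and Khamaru et al. (2021) gave instance-dependent upper and lower bounds for discounted problems. None of these results excludes a uniformly better procedure at a given sample size.

Mannor et al. (2007) approximated the bias and variance of the predictions to second order. Tang, Ying, and Zhu (2021) proposed reducing their error by a correction in the spirit of James and Stein. Theorem 2 shows that in a discounted problem, any correction computed from the data that helps on one process must hurt on another.

### 6.2 Bayesian prediction

Dearden, Friedman, and Andre (1999) placed Dirichlet priors on transitions and estimated the distribution of values by sampling. O'Donoghue et al. (2018) bounded the posterior variance by the solution of a Bellman equation, and Luis et al. (2023) found such an equation for the exact variance. Both analyses assume that states are not revisited. In that case $\Delta=1$, and the forest prior is the Dirichlet prior. Theorems 1 and 4 show that, with the determinant included, exact formulas survive in the presence of cycles.

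### 6.3 Sources of the techniques

Cancelling the denominator of a matrix inverse by weighting with its determinant is the idea behind the determinantal averaging of Dereziński and Mahoney (2019). Sums over spanning trees appear in the study of Dirichlet environments (Sabot, 2006). Theorem 3 is modeled on the characterization of conjugate priors by their posterior means (Diaconis & Ylvisaker, 1979), although the means here are not linear in the counts. Theorem A.2 uses the gamma case of Stein's integration by parts (Hudson, 1978).

The induction in Theorem 2 is the stepwise Bayes method. It was developed for binomial and other finite sample spaces (Johnson, 1971; Brown, 1981) and extended to nonparametric problems (Meeden, Ghosh, & Vardeman, 1985). With cycles the sample space is infinite, and the determinant is needed a second time, in (3), to make the integrated risk finite.

Theorem 5 extends the classical fact that the sample mean of geometric variables is improved by shrinking. Its variance inequality is related to Aldous and Shepp's (1987) lower bound on the variability of absorption times.

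## 7. Conclusion

The predictions of TD(0) were first called optimal because they maximize a likelihood. They also have exact optimality properties in mean square. With imagined transitions they are posterior means under an explicit prior, which also supplies error bars. Without imagined transitions they cannot be uniformly improved, for final outcomes or for discounted sums, at any sample size. The guarantee fails for undiscounted cumulative costs exactly when a cycle has nonzero cost, and it can fail when two discount rates are scored together.

All of this assumes a separate prediction for each state. With linearly dependent observation vectors, the rows of the TD equations no longer depend on separate parameters, and the argument of Section 2.3 does not apply. Whether least-squares TD is then admissible for its own asymptotic solution remains open.

## Appendix: Accessory Theorems

**Theorem A.1** *For every process, $0<\Delta\le1$ and $0\le\Delta G_{ij}\le1$.*

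PROOF: Since $Q\ge0$ and $Q^m\to0$, we have $\Delta=\exp(-\sum_{m\ge1}\operatorname{tr}(Q^m)/m)\in(0,1]$. Splitting paths at their first visit to $j$ gives $0\le G_{ij}\le G_{jj}$. Finally, $\Delta G_{jj}$ is the determinant of $I-Q$ with row and column $j$ deleted, which is at most 1 by the first argument. ∎

**Theorem A.2** *Let $(p_e)$ be Dirichlet with parameters $b_e>0$, and let $A_e$ and $B_e$ be constants. Suppose that, on the open simplex, $\bar B=\sum_ep_eB_e$ is positive and $X=\sum_ep_eA_e/\bar B$ is bounded. Put $\delta_e=A_e-B_eX$. Then, for every continuously differentiable $\phi$,*

$$-E\Big\{\bar B\,\phi(X)\sum_eb_e\delta_e\Big\}=E\Big\{\phi'(X)\sum_ep_e\delta_e^2\Big\}.$$

PROOF: Write $p_e=t_e/t$, where the $t_e$ are independent gamma variables with shapes $b_e$ and scale 1, and $t=\sum_et_e$ is independent of $p$. The quantity

$$t\bar B\delta_e=\sum_{e'}t_{e'}(A_eB_{e'}-B_eA_{e'})$$

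does not depend on $t_e$, and $\partial X/\partial t_e=\delta_e/(t\bar B)$. As a function of $t_e$, the product $g=t\bar B\delta_e\,\phi(X)$ is therefore bounded, with bounded derivative $\phi'(X)\delta_e^2$. Integration by parts against the gamma density gives $E\{(t_e-b_e)g\}=E\{t_e\,\partial g/\partial t_e\}$, that is,

$$E\{(t_e-b_e)\,t\bar B\,\delta_e\,\phi(X)\}=E\{t_e\,\phi'(X)\,\delta_e^2\}.$$

Sum over $e$, use $\sum_et_e\delta_e=0$, and divide by $E\{t\}$. ∎

**Theorem A.3** *Let $Y$ have mean $\theta$ and finite variance, and suppose $\max(|\theta|-C/2,\,0)^2\le K\operatorname{Var}(Y)$, where $C>0$ and $K\ge1$. Let $Z$ be the point of $[-C,C]$ nearest to $Y$, and let $U=Y-Z$. Then $E\{U^2\}\le325K^2\,E\{U(Y-\theta)\}$.*

PROOF: Put $J=E\{U(Y-\theta)\}=\operatorname{Var}(U)+\operatorname{Cov}(U,Z)$. If $|\theta|\le C$, then $U(Y-\theta)\ge U^2$ always, and we are done. By symmetry, assume $\theta>C$.

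Let $w=C-E\{Z\}$, so that $0\le w\le2C$. Then $E\{U\}=\theta-C+w$ lies between $w$ and $2\theta$. Since $UZ=C|U|\ge CU$,

$$\operatorname{Cov}(U,Z)\ge w\,E\{U\}\ge w^2 .$$

Thus $\operatorname{Var}(U)\le J$ and $w\le\sqrt J$. Also $\operatorname{Var}(Z)\le E\{(C-Z)^2\}\le2Cw\le2\theta\sqrt J$. Combining these with the hypothesis,

$$\frac{\theta^2}4\le K\operatorname{Var}(Y)\le K\big(2J+2\theta\sqrt J\big).$$

If $\sqrt J<\theta/(9K)$, the right side would be less than $\frac{20}{81}\theta^2$, which is impossible. Hence $\theta^2\le81K^2J$, and

$$E\{U^2\}=\operatorname{Var}(U)+E\{U\}^2\le J+4\theta^2\le325K^2J .\qquad∎$$
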